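# THE EXACT PRICE OF IMPUTATION IN SMALL CELLS

Claude

*Autonomous unpublished manuscript*

A model for the imputation cell given the outcome allows the distribution in a small cell to be estimated from all $n$ sampled units. An imputed file cannot pass on all of this precision, because the respondents' values remain in it. We determine the loss for a continuous scalar outcome that is missing at random in an equally weighted i.i.d. sample. Let the cell have $k\to\infty$ units and response rate $\phi\in(0,1)$. The local minimax Cramér–von Mises risk over all imputations with $M$ equally weighted values per nonrespondent is asymptotic to the local minimax risk over all estimators plus
$$\frac1{12k^2}\Big\{\frac1{M^2}+\frac{\phi}{(1-\phi)^2}\Big\}.$$
For Kolmogorov loss on root-$n$ neighborhoods, the added term is $\log k/(2\theta k)$, where $\theta>0$ solves $\phi(e^\theta-1)=\theta$. Under regularity conditions, single donor imputations built on the pseudo empirical likelihood estimator of Fang, Hong and Shao add no more than these amounts, with $M=1$, to its error. For stratified samples with independent units, fixed unequal weights and one or two jointly missing items, a second rule reproduces that estimator within $O_p(\log n/k)$ under the same regularity conditions.

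**1. Introduction.** Survey agencies usually handle nonresponse by filling in the missing values and releasing one file, to which users apply complete-data formulas. Let $Y$ be the survey variable, $\delta$ its response indicator and $Z\in\{z_1,\ldots,z_s\}$ an always observed cell label. We assume that $Y$ is missing at random (MAR), so that $P(\delta=1|Y,Z)$ depends only on $Z$.

Fang, Hong and Shao (2009), referred to below as FHS, combined a parametric model for $P(Z|Y)$ with a nonparametric law for $Y$. Their maximum pseudo empirical likelihood estimator (MPELE) for a cell uses the respondents of every cell. They derived two imputation methods from it, but these gave up much of its advantage. For the first cell mean under the first response pattern of their Table 2, the variance is 0.0051 for the MPELE, 0.0231 after mean imputation and 0.0315 after random imputation. This raises two questions:

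1. Can a better imputation make the file as accurate as the estimator behind it, for the whole distribution in the cell?
2. If the cell is too small for that, what is the least possible loss?

The difficulty is that imputation can only add mass. A shortage of respondents in some range of $Y$ can be repaired, whereas an excess cannot.

This paper answers both questions, with exact constants, for a continuous scalar outcome, equally weighted i.i.d. units and a response rate in $(0,1)$. Suppose that the best unrestricted estimator has root-$n$ accuracy. Then imputation can be asymptotically lossless in integrated squared error if and only if $k/\sqrt n\to\infty$, where $k$ is the cell size. In maximal error the condition is $k/(\sqrt n\log n)\to\infty$. The lower bounds also hold for multiple and fractional imputation. They are attained by rules that compensate for the respondents' sampling error, and these rules reduce the integrated squared error from the order $1/k$ of random imputation to the order $1/n+1/k^2$.

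Chen, Rao and Sitter (2000), Kim and Fuller (2004) and Chauvet, Deville and Haziza (2011) reduced or removed the variance caused by drawing donors at random. Beaumont (2005) calibrated imputed values to finitely many constraints. Meng (1994) and Rubin (1996) discussed imputations that carry information unknown to the analyst. These papers do not bound what an arbitrary imputation can achieve.

The closest mathematical results concern the discrepancy of a modified sample. On the line, deleting $m$ chosen points gives Kolmogorov error $O(\log n/m)$ [Bilyk and Steinerberger (2025)], and moving them gives $O(1/m)$ [Smirnov and Vershynin (2025)]. In higher dimensions, bounds with further logarithmic factors are known [Dwivedi et al. (2019), Smirnov and Vershynin (2026)]. These are order bounds for procedures that alter the observed data. Maga (2026) showed that every law on the plane is within $O(\log k/k)$ of the empirical distribution of $k$ freely chosen points. Our Theorem 4 obtains a single logarithm in the plane with unequal weights and with the respondents left in place.

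Section 2 gives the exact constants and the minimax theorem. Section 3 attains them from the MPELE. Section 4 treats strata, unequal weights and two items, where we obtain the order of the error but no exact constant. Regularity conditions and proofs are in the Appendix.

**2. The price of imputation.** Fix a cell $z$, with respondents $Y_1,\ldots,Y_r$, with $m$ nonrespondents and with $k=r+m$ units. Let $G$ be the superpopulation distribution of $Y$ given $Z=z$. Fix $M\in\{1,2,\ldots,\infty\}$. A *file* is a distribution function
$$G_I(y)=\frac1k\Big\{\sum_{i=1}^r I_{\{Y_i\le y\}}+A(y)\Big\},$$
where $A$ is the distribution function of a measure of mass $m$ and takes values in $M^{-1}\mathbb Z$. For $M=\infty$ the last restriction is dropped. Thus $M=1$ is single imputation, a finite $M$ covers the average of $M$ imputations, and $M=\infty$ covers all fractional imputations.

Write $\|h\|_2^2=\int h^2\,dG$ and $\|h\|_\infty=\sup|h|$. Let $\mathcal T_a(G)$ be the set of distribution functions $T$ with $|dT/dG-1|\le a$, and put
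$$D_p(T)=\inf_{\text{files}}\|G_I-T\|_p,\qquad p=2,\infty.$$
Define $\kappa_M$ and $\theta>0$ by
$$\kappa_M=\frac1{12}\Big\{\frac1{M^2}+\frac{\phi}{(1-\phi)^2}\Big\},\qquad \phi(e^\theta-1)=\theta.$$
Some values are listed below.

| $\phi$ | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| $\kappa_1$ | 0.18 | 0.25 | 0.40 | 0.73 | 1.75 | 7.58 |
| $1/(2\theta)$ | 0.31 | 0.40 | 0.53 | 0.74 | 1.16 | 2.41 |

The first result gives the distance from a target to the nearest file. It is uniform in the target, so the target may be estimated from the same data.

THEOREM 1. *Let $Y_1,\ldots,Y_r$ be i.i.d. from a continuous $G$. If $k\to\infty$, $r/k\to\phi\in(0,1)$ and $a\to0$, then, uniformly in $G$,*
$$E\sup_{T\in\mathcal T_a(G)}\big|k^2D_2(T)^2-\kappa_M\big|\to0\tag{1}$$
*and*
$$E\sup_{T\in\mathcal T_a(G)}\Big|\frac{kD_\infty(T)}{\log k}-\frac1{2\theta}\Big|\to0.\tag{2}$$

The constant $\theta$ is the classical one for the largest workload of a queue [Iglehart (1972)]. The constant $\kappa_M$ comes from the isotonic regression of a Poisson path with drift, whose residual distribution is found in Lemma A.1. Increasing $M$ removes only the first term of $\kappa_M$.

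Now let $G$ be unknown, and let the sample consist of $n$ i.i.d. units. Let $\mathcal P_n$ be any family of MAR laws of $(Y,Z,\delta)$ such that, uniformly over $P\in\mathcal P_n$,
$$\frac{nP(Z=z)}{k_n}\to1,\qquad P(\delta=1|Z=z)\to\phi\in(0,1),\qquad G_P\in\mathcal T_{a_n}(G_0).\tag{3}$$
Here $G_P$ is the cell distribution under $P$, $k_n\to\infty$, $a_n\to0$, and $G_0$ is continuous and may depend on $n$. The family may link the cells in any way, for instance through the model of FHS. The usual local minimax setting has $a_n$ of order $n^{-1/2}$. Put
$$R_2=\inf_{\tilde G}\sup_{P\in\mathcal P_n}E_P\!\int(\tilde G-G_P)^2dG_P,\qquad R_\infty=\inf_{\tilde G}\sup_{P\in\mathcal P_n}E_P\|\tilde G-G_P\|_\infty,$$
where $\tilde G$ ranges over all estimators, possibly randomized. Let $R_2^I$ and $R_\infty^I$ be the same infima over estimators that are files whenever the cell is nonempty.

THEOREM 2. *Under (3),*
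$$R_2^I=\{1+o(1)\}\Big(R_2+\frac{\kappa_M}{k_n^2}\Big)\tag{4}$$
*and*
$$R_\infty^I=R_\infty+\frac{\log k_n}{2\theta k_n}+o\Big(a_n+\frac{\log k_n}{k_n}\Big).\tag{5}$$

When $a_n=O(n^{-1/2})$, $R_2\asymp n^{-1}$ and $R_\infty\asymp n^{-1/2}$, these formulas give the two thresholds stated in Section 1. If $nR_2\to V>0$ and $k_n/\sqrt n\to c\in(0,\infty)$, the best imputation has limiting efficiency exactly $V/(V+\kappa_M/c^2)$.

**3. Imputation from the pseudo empirical likelihood.** In stratum $h=1,\ldots,H$, FHS assume that $Y\sim F_h$, that $P(Z=z_j|Y=y)=f_h(y,z_j,\beta_0)$, and that the response probability is $\phi_h(Z)$. Let the weights $w_{hi}$ in stratum $h$ sum to its population share $W_h$. Let $\hat\phi_{hj}$ be the weighted response rate in stratum $h$ and cell $z_j$, taken as 1 for an empty cell. Formulas (3) and (5) of FHS then give the MPELE of $G$ as
$$\hat G(y)=\frac1{\tilde K}\sum_{h,i}\delta_{hi}w_{hi}\frac{f_h(Y_{hi},z,\hat\beta)}{\hat v_h(Y_{hi})}I_{\{Y_{hi}\le y\}},\qquad \hat v_h(y)=\sum_j\hat\phi_{hj}f_h(y,z_j,\hat\beta),\tag{6}$$
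where $\tilde K$ normalizes the total mass.

In this section $H=1$, the weights are equal and $M=1$. The following procedure assigns each respondent of the cell to one of $k$ quantiles of $\hat G$ and imputes the quantiles left over.

1. Let $u_1\le\cdots\le u_r$ be the values of $\hat G$ at the respondents of the cell, and put $x_i=ku_i-i+1/2$.
2. Choose integers $0\le b_1\le\cdots\le b_r\le m$ that minimize $\sum(x_i-b_i)^2$ (version 2) or $\max|x_i-b_i|$ (version $\infty$).
3. For each $l\in\{1,\ldots,k\}$ that is not of the form $i+b_i$, give one nonrespondent the value $\hat G^{-1}\{(l-1/2)/k\}$.

Every imputed value is the observed value of a donor from some cell. In version 2, step 2 is solved by rounding the isotonic regression $\bar x$ of $x$ to $\{0,\ldots,m\}$. Indeed, for nondecreasing $b$,
$$\sum(x_i-b_i)^2\ge\sum(x_i-\bar x_i)^2+\sum(\bar x_i-b_i)^2,$$
with equality when $b_i$ is a function of $\bar x_i$.

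THEOREM 3. *Suppose that $H=1$, the weights are equal, $Y$ is scalar with a continuous distribution, and conditions* (i)–(iv) *of the Appendix hold. Let $\phi=\phi_1(z)$. Then $\|\hat G-G\|_\infty=O_p(n^{-1/2})$. Version 2 satisfies*
$$\|G_I-G\|_2^2=\|\hat G-G\|_2^2+\frac{\kappa_1}{k^2}+o_p\Big(\frac1n+\frac1{k^2}\Big),$$
*and version $\infty$ satisfies*
$$\|G_I-G\|_\infty\le\|\hat G-G\|_\infty+\frac{\log k}{2\theta k}+o_p\Big(\frac1{\sqrt n}+\frac{\log k}k\Big).$$

By comparison, the random imputation of FHS draws $m$ values independently from $\hat G$. Its integrated conditional variance alone is $mk^{-2}\int\hat G(1-\hat G)\,dG$, which equals $\{1-\phi+o_p(1)\}/(6k)$.

**4. Unequal weights and two items.** Let the sampled units be independent, with nonrandom positive weights whose maximum is $w$. Let $Y$ have one or two components, which are missing together. We index units by a single letter. Let $K>0$ be the total weight of the cell, and let $G_I$ be its weighted empirical distribution after single imputation.

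The target $\tilde G$ is any data-dependent distribution on the respondents of the whole sample. Write its mass at respondent $i$ as $w_it_i/K$. Let $q_i=P(Z_i=z|Y_i,\delta_i=1)$ and, for a chosen $\varepsilon\in(0,1]$, define the event
$$\mathcal E=\{t_i\ge(1+\varepsilon)q_i\text{ for all respondents }i\}.$$

Take $L=2^\ell\in[n,2n)$. Place the respondents on the grid $\{1,\ldots,L\}^2$ by ranking the distinct observed values of each item. A single item is used twice, and surplus ranks stand for the largest observed value. Let $X$ be the signed measure with mass $(w_i/w)(I_{\{Z_i=z\}}-t_i)$ at respondent $i$. A set $J$ of columns is *dyadic* if it arises from $\{1,\ldots,L\}$ by repeated halving. For such $J$ and $t=0,\ldots,L$, put
$$Q_J(t)=\max_{t\le t'\le L}X(J\times(t,t']).$$
The imputation is as follows, with $b=1+6/\varepsilon$.

1. List the nonrespondents of the cell, with masses $w_i/w$, followed by an unlimited supply of dummy units of mass 1. Let $\mu$ denote the mass placed so far, and let $e_J(t)=(X+\mu)(J\times[1,t])$.
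2. For $t=1,\ldots,L$ in turn, repeat the following as long as possible. Find a column $x$ such that $e_J(t)+Q_J(t)\le b-1$ for every dyadic $J\ni x$, and place the next unit at $(x,t)$.
3. Delete the dummy units, and place any remaining nonrespondents at $(L,L)$.

Each imputed component is an observed value of that item. The two components may come from different donors.

THEOREM 4. *For $n\ge2$ independent units with arbitrary distributions,*
$$P\Big(\mathcal E\cap\Big\{K>0,\ \|G_I-\tilde G\|_\infty>\frac{140\,w\log n}{\varepsilon K}\Big\}\Big)\le\frac1n.\tag{7}$$
*Suppose also that conditions* (i)–(iv) *hold, that $\tilde G$ is the MPELE (6), and that $(1+\varepsilon)\max_h\phi_h(z)<1$. Then, with $k_n$ as in* (ii),
$$\|G_I-\hat G\|_\infty=O_p(\log n/k_n).\tag{8}$$
*If moreover $k_n\asymp n$ and each $F_h$ has a finite moment of some order greater than 2, then the imputed cell mean and the MPELE of the cell mean differ by $o_p(n^{-1/2})$.*

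The last assertion shows that, under these conditions, the loss for cell means observed by FHS is asymptotically avoidable. The order in (8) cannot be improved in general. In the setting of Theorem 3 with $k_n\asymp\sqrt n$, the root-$n$ consistency of $\hat G$ and (2) give a lower bound of that order for every file.

## APPENDIX

REGULARITY CONDITIONS FOR THEOREMS 3 AND 4. The functions $f_h$ may depend on $n$, which allows the cell to be small.

(i) $H$, $s$, $\beta_0$, $F_h$ and $\phi_h$ are fixed, with $\phi_h(z_j)>0$ for all $j$ and $\phi_h(z)<1$. The units are independent and MAR. The weights are nonrandom, $\max w_{hi}=O(1/n)$, and each $W_h$ is bounded away from 0.

(ii) $0<f_h(y,z_j,\beta_0)\le C\pi_{hj}$ for a constant $C$, where $\pi_{hj}=P_h(Z=z_j)$. Also $k_n=n\sum_hW_hP_h(Z=z)\to\infty$.

(iii) There is a fixed function $\gamma\ge1$, square integrable under each $F_h$, such that $|\log f_h(y,z_j,\beta)-\log f_h(y,z_j,\beta_0)|\le\gamma(y)\|\beta-\beta_0\|$ for $\beta$ in a fixed neighborhood of $\beta_0$.

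(iv) $\hat\beta-\beta_0=O_p(n^{-1/2})$.

Any estimator satisfying (iv) may be used in (6). For fixed $f_h$, Theorem 1 of FHS provides one under the conditions stated there.

We begin with the Poisson problem behind (1). Let $N$ be the counting function of a Poisson process on $\mathbb R$ with rate $\phi\in(0,1)$ and $N(0)=0$. Put $\xi(t)=t-N(t)$ and $\Xi(t)=\int_0^t\xi$. Since $\xi(t)/t\to1-\phi$, the function $\Xi$ has a greatest convex minorant $\bar\Xi$, and their contact set is unbounded in both directions. Let $\Psi=\Xi-\bar\Xi$, and call the components of $\{\Psi>0\}$ *blocks*.

At a contact point $t$,
$$\xi(t-)\le\bar\Xi'(t-)\le\bar\Xi'(t+)\le\xi(t).$$
All four terms are equal, because $\xi$ jumps only downward. Hence $\bar\xi=\bar\Xi'$ is continuous, nondecreasing and constant on blocks. The residual $\chi=\xi-\bar\xi$ vanishes on the contact set, and that set contains no Poisson point. It follows that the length of a block equals the number of points in it.

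Let $\Lambda(t)$ be the length of the block containing $t$, with $\Lambda=0$ on the contact set. Then $|\chi|\le\Lambda$ and $\Psi\le\Lambda^2$. The processes $\Lambda$, $\chi$ and $\Psi$ commute with translations of the Poisson process, so they are jointly stationary and mixing.

The law of the block lengths is known from the study of the Burgers equation [Bertoin (1998)]. We need the residual too, and obtain both by a cyclic shift argument. On a block, $\int\chi^2$ turns out to be a multiple of the circular statistic of Watson (1961).

LEMMA A.1. *For $\nu=0,1,\ldots,$*
$$P\{\Lambda(0)=\nu\}=(1-\phi)e^{-\phi\nu}(\phi\nu)^\nu/\nu!.$$
*Given $\Lambda(0)=\nu$, $\chi(0)$ is distributed as a sum of $\nu$ independent uniform variables on $(-1/2,1/2)$. In particular, $\Lambda(0)$ has an exponential tail and $E\chi(0)^2=\phi/\{12(1-\phi)^2\}$.*

PROOF. Between two contact points, the total length of the blocks equals the number of Poisson points. The ergodic theorem therefore gives $P\{\Lambda(0)=0\}=1-\phi$. The origin is a contact point exactly when $\Xi\ge0$ on $(-\infty,0]$ and on $[0,\infty)$. These two events, $B_-$ and $B_+$, are independent. Thus $P(B_-)P(B_+)=1-\phi$.

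For $\nu\ge1$, the interval $(\alpha,\alpha+\nu)$ is a block if and only if the following hold:

(a) its closure contains exactly $\nu$ Poisson points $x_1,\ldots,x_\nu$, all interior;

(b) $\int_\alpha^t\{\xi-\xi(\alpha)\}$ is positive for $\alpha<t<\alpha+\nu$ and vanishes at $t=\alpha+\nu$;

(c) the translate of $B_-$ to $\alpha$ and the translate of $B_+$ to $\alpha+\nu$ both occur.

The equality in (b) says that $\alpha=\nu^{-1}\sum x_i-\nu/2$. Condition (c) involves only points outside the interval. Let $\mathcal D\subset\mathbb R^\nu$ consist of those $x$ for which this $\alpha$ lies in $[0,\nu)$, all $x_i$ lie in $(\alpha,\alpha+\nu)$, and (b) holds for these points. Stationarity and the multivariate Mecke formula [Last and Penrose (2018), Theorem 4.4] give, for $h\ge0$,
$$E[h\{\chi(0)\};\Lambda(0)=\nu]=\frac{(1-\phi)e^{-\phi\nu}\phi^\nu}{\nu\cdot\nu!}\int_{\mathcal D}\int_\alpha^{\alpha+\nu}h\{\xi(t)-\xi(\alpha)\}\,dt\,dx.\tag{9}$$

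We claim that reduction modulo $\nu$ maps $\mathcal D$ bijectively onto $(\mathbb R/\nu\mathbb Z)^\nu$, up to a null set. For points $x_i$ on the circle, let $\sigma(t)=\sum_i\sigma_0(t-x_i)$, where $\sigma_0$ is $\nu$-periodic and $\sigma_0(t)=t/\nu-1/2$ on $[0,\nu)$. This is the unique function on the circle with slope 1, jumps $-1$ at the $x_i$ and mean zero. By (b), cutting the circle at $\alpha$ produces a member of $\mathcal D$ only if $\sigma=\xi-\xi(\alpha)$ and $\alpha$ is the unique minimizer of a primitive of $\sigma$. Conversely, at any minimizer $\sigma$ is continuous and zero, since it has no upward jumps. A unique minimizer therefore gives (a) and (b).

Two minimizers would divide the points into two nonempty groups, each with its mean at the center of its arc. The two means would differ by $\nu/2$, which happens only on a null set. This proves the claim.

Reduction modulo $\nu$ preserves Lebesgue measure, and the torus has volume $\nu^\nu$. For uniform points on it, the variables $\sigma_0(t-x_i)$ are independent and uniform on $(-1/2,1/2)$. Hence (9) gives both distributional assertions. The tail is exponential because $\phi e^{1-\phi}<1$. Total probability gives
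$$\sum_{\nu\ge0}(\phi e^{-\phi})^\nu\nu^\nu/\nu!=(1-\phi)^{-1}.$$
Differentiating in $\phi$ yields $E\Lambda(0)=\phi/(1-\phi)^2$. Finally, $E\chi(0)^2=E\Lambda(0)/12$. □

PROOF OF THEOREM 1. Use the scale $t=kG(y)$, which removes the dependence on $G$. The respondents become $r$ uniform points on $[0,k]$, with counting function $N_r$. The function $kT$ becomes a function $\tau$ with $\tau(0)=0$, $\tau(k)=k$ and $|\tau'-1|\le a$. We must approximate $\zeta=\tau-N_r$ by a nondecreasing $A$ with values in $[0,m]\cap M^{-1}\mathbb Z$. Taking right-continuous versions and allowing atoms at the endpoints do not change the infima. Below, rounding means rounding to $M^{-1}\mathbb Z$, and it is omitted if $M=\infty$.

**Step 1.** Obtain tail bounds. For a closed interval $J$, let $U(J)=N_r(J)-(1-a)|J|$. Fix $\theta'\in(0,\theta)$. The binomial moment generating function gives $Ee^{\theta'U(J)}\le e^{-c|J|}$ for some $c>0$ and all large $k$. Enlarging $J$ to integer endpoints lowers $U(J)$ by at most 2. With $V=\sup_JU(J)$ and $V(t)=\sup_{J\ni t}U(J)$, a union bound therefore gives
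$$P(V>x)\le Cke^{-\theta'x},\qquad P\{V(t)>x\}\le Ce^{-\theta'x}.\tag{10}$$

For every $T$, the distance from $\zeta(t)$ to $[0,m]$ is at most $\omega(t)=U([0,t])_++U([t,k])_+$. Truncating $A$ to $[0,m]$ thus increases $|A-\zeta|$ by at most $\omega$. We have $\sup\omega\le V(0)+V(k)$ and $E\int_0^k\omega^2=O(1)$. The restriction $0\le A\le m$ may consequently be ignored in both (1) and (2).

Rounding $\sup_{t'\le t}\zeta(t')$ gives an $A$ with $|A(t)-\zeta(t)|\le V(t)+1$. By (10), $\sup_Tk^2D_2(T)^2$ has a bounded second moment. It is therefore enough to prove (1) in probability.

**Step 2.** Prove (2). Round the nondecreasing function
$$\tfrac12\Big\{\sup_{t'\le t}\zeta(t')+\inf_{t'\ge t}\zeta(t')\Big\}.$$
The result is within $(V+1)/2$ of $\zeta$. By (10), letting $\theta'\uparrow\theta$, we obtain the upper bound in (2), together with uniform integrability.

For the lower bound, let $S$ be the $(r+1)$th positive point of $N$. The ordered respondents can be represented as the first $r$ positive points multiplied by $k/S$, and $S/k\to1$ almost surely. Put $\lambda=\phi e^\theta=\phi+\theta$. We have $\lambda>1$, since $\phi(e^x-1)-x$ has positive slope at $\theta$. By Stirling's formula, as $|J|\to\infty$,
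$$P\{N(J)\ge\lambda|J|\}=\exp[-\{\theta(\lambda-1)+o(1)\}|J|].$$
For $\eta\in(0,1)$ and $|J|=(1-\eta)\log k/\{\theta(\lambda-1)\}$, this probability is $k^{-1+\eta+o(1)}$. Any fixed fraction of $[0,k]$ contains of the order of $k/\log k$ disjoint intervals of this length. With probability tending to one, the event occurs for at least one of them.

Over the corresponding rescaled interval, $\tau$ increases by $\{1+o(1)\}|J|$ and $A$ does not decrease. Hence, for fixed $0\le u<u'\le1$,
$$\inf_{\text{files}}\ \inf_{T\in\mathcal T_a(G)}\ \operatorname*{osc}_{\{u<G<u'\}}(G_I-T)\ge\{1-o_p(1)\}\frac{\log k}{\theta k},\tag{11}$$
where osc denotes supremum minus infimum. The sup norm is at least half the oscillation, so (2) follows.

**Step 3.** Show that the rounding error is equidistributed. Let $d(x)$ be the distance from $x$ to $M^{-1}\mathbb Z$, with $d=0$ if $M=\infty$. We claim that, almost surely, as $t\to\infty$ and $a'\to0$,
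$$\sup_{|g'|\le a'}\Big|\frac1t\int_0^td(\bar\xi+g)^2-\frac1{12M^2}\Big|\to0.\tag{12}$$

Let $q\ne0$ be an integer. Since $N$ is integer valued,
$$e^{2\pi\mathrm iq\bar\xi(t)}=e^{2\pi\mathrm iqt}e^{-2\pi\mathrm iq\chi(t)}.$$
The second factor is stationary and mixing, so its covariance function tends to zero. Treating its mean separately, we find that
$$c_l=E\Big|\frac1l\int_0^le^{2\pi\mathrm iq\bar\xi}\Big|\to0\qquad\text{as }l\to\infty.$$
Cut $[0,t]$ into windows of integer length $l$. On each window $g$ varies by at most $a'l$. The moduli of the integrals of $e^{2\pi\mathrm iq\bar\xi}$ over the windows form a stationary ergodic sequence. Therefore
$$\limsup\ \sup_g\Big|\frac1t\int_0^te^{2\pi\mathrm iq(\bar\xi+g)}\Big|\le c_l$$
almost surely for every $l$, and the limit is zero. For finite $M$, the function $d^2$ has period 1, mean $1/(12M^2)$ and an absolutely convergent Fourier series. This proves (12).

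**Step 4.** Prove (1). In the Poisson representation of step 2,
$$k^2\|G_I-T\|_2^2=\frac1S\int_0^S(\xi+g-A)^2,$$
where $g(t)=\tau(kt/S)-t$ and $A$ has been rescaled. Extend $g$ by constants outside $[0,S]$. For every $T$ we have $|g'|\le a'$, where $a'=|k/S-1|+ak/S\to0$ almost surely.

Between any two contact points, integration by parts with $\Psi'=\chi$ and $\Psi\,d\bar\xi=0$ gives
$$\int(\xi+g-A)^2=\int\chi^2+\int(\bar\xi+g-A)^2+2\int\Psi\,dA-2\int\Psi g'.\tag{13}$$
The contact set has positive density. We can thus approximate $[0,S]$ from inside and from outside, within $o(S)$, by intervals whose endpoints are contact points. On either interval, the ergodic theorem shows that the first term on the right of (13) is $SE\chi(0)^2+o(S)$. It also shows that the last term is $o(S)$, uniformly in $T$.

For the lower bound, use the inner interval. Every admissible $A$ satisfies $\int\Psi\,dA\ge0$ and $|\bar\xi+g-A|\ge d(\bar\xi+g)$. By (12) and Lemma A.1, the right side of (13) is at least $S\kappa_M-o(S)$.

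For the upper bound, use the outer interval and let $A$ be the rounding of
$$A_0(t)=\sup\{\bar\xi(t')+g(t'):t'\le t,\ t'\text{ a contact point}\}.$$
This $A$ is nondecreasing and constant on blocks, so $\int\Psi\,dA=0$. Put $a_0=(1-\phi)/2$ and
$$\Delta(t)=\sup_{t'\le t}\{N(t)-N(t')-(1-a_0)(t-t')\}.$$
This process is stationary and ergodic, and it has an exponential tail because $1-a_0>\phi$. If $a'\le a_0$ and $t'\le t$ is a contact point, the monotonicity of $\bar\xi$ gives
$$(\bar\xi+g)(t')-(\bar\xi+g)(t)\le\frac{a'}{a_0}\{a_0(t-t')-\bar\xi(t)+\bar\xi(t')\}\le\frac{a'}{a_0}\{\Delta(t)+\Lambda(t)\}.$$
Choosing the last contact point $t'\le t$ also gives $A_0\ge\bar\xi+g-a'\Lambda$. Hence
$$|\bar\xi+g-A|\le d(\bar\xi+g)+2(a'/a_0)(\Delta+\Lambda).$$
The mean square of the last term over the interval tends to zero, uniformly in $T$. By (12), the right side of (13) is at most $S\kappa_M+o(S)$. □

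The next lemma shows that the errors of estimation and of imputation are nearly orthogonal.

LEMMA A.2. *Let $a\le1/2$ and $\rho=\sup_{T\in\mathcal T_{2a}(G)}|D_2(T)^2-\kappa_M/k^2|$. Suppose that $T\in\mathcal T_a(G)$ and that a file satisfies $\|G_I-T\|_2^2\le\kappa_M/k^2+\rho'$, with $\rho'\ge0$. Then, for $0<\eta\le1$,*
$$\big|\|G_I-G\|_2^2-\|T-G\|_2^2-\kappa_M/k^2\big|\le\eta\|T-G\|_2^2+2(\rho+\rho')/\eta.$$

PROOF. Both functions $T\pm\eta(T-G)$ lie in $\mathcal T_{2a}(G)$. Their squared distances from $G_I$ are therefore at least $\kappa_M/k^2-\rho$. Expanding the squares gives
$$2|\langle G_I-T,T-G\rangle|\le\eta\|T-G\|_2^2+(\rho+\rho')/\eta.$$
Also $|\|G_I-T\|_2^2-\kappa_M/k^2|\le\rho+\rho'$. Add the two bounds. □

PROOF OF THEOREM 2. By Chernoff's inequality, $k/k_n\to1$ and $r/k\to\phi$ uniformly outside an event of probability $o(k_n^{-2})$. This event is negligible, since the losses are bounded. Given the counts, the respondents of the cell are i.i.d. from $G_P$. The set $\mathcal C=\mathcal T_{a_n}(G_0)$ is convex and closed in $L^2(G_0)$, and for large $n$ it is contained in $\mathcal T_{3a_n}(G_P)$. Theorem 1 thus applies to all targets in $\mathcal C$, uniformly in $P$. The squared norms in $L^2(G_0)$ and $L^2(G_P)$ differ by a factor between $1-a_n$ and $1+a_n$.

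Given an imputation, let $T$ be the $L^2(G_0)$ projection of $G_I$ on $\mathcal C$. This is an estimator, and by convexity
$$\int(G_I-G_P)^2dG_0\ge\int(G_I-T)^2dG_0+\int(T-G_P)^2dG_0.$$
Taking expectations and using (1) proves the lower bound in (4).

Conversely, given an estimator, let $T$ be its projection on $\mathcal C$. This does not increase the $L^2(G_0)$ error. Choose a file whose squared $L^2(G_0)$ distance from $T$ is within $k^{-3}$ of the infimum. By (1), Lemma A.2 applies with $E(\rho+\rho')=o(k_n^{-2})$. Letting $\eta\to0$ slowly proves the upper bound.

For the upper bound in (5), let $\tilde G$ be an estimator and put
$$h(u)=\inf_y\{\tilde G(y)-G_0(y)+a_n|u-G_0(y)|\}.$$
Truncate $h(u)$ at $\pm a_n\min(u,1-u)$ and let $T=G_0+h(G_0)$. The map $\tilde G\mapsto T$ takes values in $\mathcal C$, fixes $\mathcal C$ and does not increase sup distances. Thus $\|T-G_P\|_\infty\le\|\tilde G-G_P\|_\infty$. Choose a file whose sup distance from $T$ is within $1/k$ of the infimum, and apply (2) and the triangle inequality.

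For the lower bound, fix an integer $q$ and divide the line into $q$ intervals $J$ of $G_0$-measure $1/q$. Given an imputation, define the estimator $\tilde G$ on each $J$ as $G_0$ plus the midrange of $G_I-G_0$ over $J$. The sup distance from a function to a constant equals half its oscillation plus the distance from its midrange to that constant. Since $G_P-G_0$ varies by at most $a_n/q$ on $J$,
$$\|G_I-G_P\|_\infty\ge\|\tilde G-G_P\|_\infty+\tfrac12\min_J\operatorname*{osc}_J(G_I-G_0)-2a_n/q.$$
For large $n$, the $i$th interval contains $\{i-2/3<qG_P<i-1/3\}$. Apply (11) with $T=G_0$, take expectations, and then let $q\to\infty$. □

LEMMA A.3. *Assume* (i)–(iv), *and let $v_h(y)=\sum_j\phi_h(z_j)f_h(y,z_j,\beta_0)$. Uniformly over the respondents,*
$$\frac{f_h(Y_{hi},z,\hat\beta)/\hat v_h(Y_{hi})}{f_h(Y_{hi},z,\beta_0)/v_h(Y_{hi})}=1+O_p(n^{-1/2})\gamma(Y_{hi})=1+o_p(1).$$

PROOF. Square integrability gives $\max\gamma(Y_{hi})=o_p(\sqrt n)$. By (iii) and (iv), replacing $\beta_0$ by $\hat\beta$ multiplies each $f_h(Y_{hi},z_j,\cdot)$ by $1+O_p(n^{-1/2})\gamma(Y_{hi})$.

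Let $\hat\pi_{hj}$ be the weighted proportion of cell $z_j$ in stratum $h$. By Chebyshev's inequality, $\hat\pi_{hj}-\pi_{hj}$ and $\hat\pi_{hj}\{\hat\phi_{hj}-\phi_h(z_j)\}$ are $O_p(n^{-1/2})$. The same is then true of $\pi_{hj}\{\hat\phi_{hj}-\phi_h(z_j)\}$. By (ii),
$$\sup_y\Big|\sum_j\hat\phi_{hj}f_h(y,z_j,\beta_0)-v_h(y)\Big|=O_p(n^{-1/2}).$$
The result follows because $v_h\ge\min_j\phi_h(z_j)>0$. □

PROOF OF THEOREM 3. We omit the stratum index.

**Step 1.** Approximate $\hat G$ by an admissible target. Put
$$c_i=\frac{\delta_if(Y_i,z,\beta_0)}{P(Z=z)v(Y_i)},\qquad G_n(y)=\frac1n\sum_{i=1}^nc_iI_{\{Y_i\le y\}}.$$
The $c_i$ are bounded by (ii), and $EG_n=G$. The maximal inequality for bounded VC classes [van der Vaart and Wellner (1996), Theorem 2.14.1] gives $\|G_n-G\|_\infty=O_p(n^{-1/2})$.

Let $q=\lceil n^{1/4}\rceil$. Apply Bernstein's inequality to the intervals between the $i/n$ quantiles of $G$, and use monotonicity for the remaining intervals. This gives
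$$\sup_{G(J)\le1/q}|G_n(J)-G(J)|=O_p[\{\log n/(nq)\}^{1/2}]=o_p(n^{-1/2}).$$
By Lemma A.3 and the Cauchy–Schwarz inequality, using the estimated $c_i$ changes $G_n(J)$ by at most $O_p(n^{-1/2})G_n(J)^{1/2}$, uniformly over all intervals $J$. Normalization then multiplies by $1+O_p(n^{-1/2})$. Hence
$$\|\hat G-G\|_\infty=O_p(n^{-1/2}),\qquad\sup_{G(J)\le1/q}|\hat G(J)-G(J)|=o_p(n^{-1/2}).$$
Let $T$ interpolate $\hat G$ linearly in $G$ between the $i/q$ quantiles of $G$. Then $T\in\mathcal T_a(G)$ for $a=n^{-1/8}$ with probability tending to one, and $\epsilon_n=\|\hat G-T\|_\infty=o_p(n^{-1/2})$.

**Step 2.** Show that the procedure is nearly optimal for $T$. Let $u_{(1)}\le\cdots\le u_{(k)}$ be the values of $T$ at the $k$ records of a file. The classical computing formulas are
$$\int(G_I-T)^2dT=\frac1{12k^2}+\frac1k\sum_l\Big(u_{(l)}-\frac{l-1/2}k\Big)^2$$
and
$$\|G_I-T\|_\infty=\frac1{2k}+\max_l\Big|u_{(l)}-\frac{l-1/2}k\Big|.$$
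If every point moves by at most $\epsilon_n$, then the square root of the first expression and the second expression each change by at most $\epsilon_n$.

The ranks of the ordered respondents in any file have the form $i+b_i$, with $0\le b_1\le\cdots\le b_r\le m$. Also, matching points to slots in increasing order minimizes both criteria. It follows that, for respondents located at $\hat G(Y_i)$, the procedure minimizes the relevant expression by putting the other $m$ points at the unused slots $(l-1/2)/k$.

Now $|T(Y_i)-\hat G(Y_i)|\le\epsilon_n$, and $|T\{\hat G^{-1}(u)\}-u|\le\epsilon_n$ by the continuity of $T$. The resulting file therefore comes within $2\epsilon_n$ of the least distance from $T$, in $L^2(T)$ for version 2 and in sup norm for version $\infty$.

For version $\infty$, apply (2) and the triangle inequality. For version 2, (1) shows that Lemma A.2 applies with $\rho+\rho'=o_p(n^{-1}+k^{-2})$. Let $\eta\to0$ slowly and use $\|T-G\|_2^2=\|\hat G-G\|_2^2+o_p(n^{-1})$. □

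PROOF OF THEOREM 4. Define
$$\Gamma=\max_{0\le t\le L}\ \max_{\mathcal J}\ \sum_{J\in\mathcal J}\{Q_J(t)+1-b\},$$
where $\mathcal J$ ranges over the partitions of the columns into dyadic sets.

**Step 1.** Bound the error in terms of $\Gamma$. Each row of the procedure terminates, because the condition for the full set of columns limits the total mass. Moving to the next row does not increase $e_J+Q_J$, since
$$X(J\times\{t\})+Q_J(t)\le Q_J(t-1).$$
Immediately after a unit is placed in $J$, this sum is at most $b$. Thus $e_J(t)\le b+Q_J(0)$ for every dyadic $J$ and every $t$.

For each column $x$, some dyadic partition with $\ell+1$ members refines the division into $[1,x]$ and $(x,L]$. Summing over its members shows that both $e_{[1,x]}(t)$ and $e_{(x,L]}(t)$ are at most $\Gamma+2b(\ell+1)$.

When row $t$ is finished, every column lies in a dyadic $J$ with $e_J(t)+Q_J(t)>b-1$. The maximal such sets form a partition, so $e_{[1,L]}(t)\ge-\Gamma$. Since $e_{[1,x]}=e_{[1,L]}-e_{(x,L]}$, we obtain
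$$|e_{[1,x]}(t)|\le2\Gamma_++2b(\ell+1)\qquad\text{for all }x,t.$$
The total mass of $X$ is minus that of the nonrespondents. Step 3 of the procedure therefore removes or adds a total mass of $|e_{[1,L]}(L)|$. Lower quadrants for the original items correspond to lower quadrants of the grid, so
$$(K/w)\|G_I-\tilde G\|_\infty\le4\Gamma_++4b(\ell+1).\tag{14}$$

**Step 2.** Bound $\Gamma$. Condition on all response indicators and on the respondents' $Y$ values. The grid is then fixed, and the respondents' indicators $I_{\{Z_i=z\}}$ are independent with means $q_i$. On $\mathcal E$, replacing the masses of $X$ by
$$\eta_i=(w_i/w)\{I_{\{Z_i=z\}}-(1+\varepsilon)q_i\}$$
can only increase $\Gamma$. We make this replacement.

Since $e^x\le1+x+x^2$ on $[0,1]$, we have $Ee^{\varepsilon\eta_i}\le1$. The maximal inequality for nonnegative supermartingales gives $P\{Q_J(t)>x\}\le e^{-\varepsilon x}$, and hence $Ee^{\varepsilon Q_J(t)/2}\le2$. The variables $Q_J(t)$ are independent for disjoint $J$. There are at most $4^{p-1}$ dyadic partitions with $p$ members, by the count of binary trees. Therefore
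$$Ee^{\varepsilon\Gamma/2}\le(L+1)\sum_{p\ge1}4^{p-1}(2e^{-3})^p\le n.$$
It follows that $\Gamma\le4\log n/\varepsilon$ except with probability at most $1/n$. Substituting this, $b\le7/\varepsilon$ and $\ell+1\le3\log_2n$ into (14) proves (7).

**Step 3.** Apply the bound to the MPELE. By Chebyshev's inequality and Lemma A.3, both $K$ and $\tilde K$ equal $\{1+o_p(1)\}k_n/n$. For a respondent in stratum $h$,
$$t_i=\frac K{\tilde K}\frac{f_h(Y_i,z,\hat\beta)}{\hat v_h(Y_i)},\qquad q_i=\frac{\phi_h(z)f_h(Y_i,z,\beta_0)}{v_h(Y_i)}.$$
Lemma A.3 gives $t_i/q_i=\{1+o_p(1)\}/\phi_h(z)$ uniformly. Thus $P(\mathcal E)\to1$, and (8) follows from (7).

For each item, both distributions are supported within the observed range. Their means differ by at most the length of this range times $\|G_I-\hat G\|_\infty$. Under a moment of order $p>2$, the length is $O_p(n^{1/p})$. When $k_n\asymp n$, the difference is therefore $O_p(n^{1/p-1}\log n)=o_p(n^{-1/2})$. □
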